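# Horizon-Free Quantum Bandits under Weighted Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret minimization in a $K$-armed bandit whose rewards are accessed through a quantum oracle. The best known guarantee over $T$ rounds is $O(K\log T)$, obtained by querying one arm per round, and it has been open how small the regret can be when arms are queried in superposition. We treat the squared amplitudes of a query as a power profile, in the sense of Müller and Rojas, and charge each arm in proportion to its power. We propose a policy, Weighted Quantum Search (WQS), whose regret is $O(\sqrt K\log^2K)$ on every instance and for every horizon. It needs no knowledge of the horizon, the gaps or the best mean. Every policy has worst-case regret $\Omega(\min\{T,\sqrt K\})$, so the minimax regret is bounded in $T$ and is determined up to a factor $\log^2K$. Spreading the power is essential: without it, the worst-case regret is $\Omega(K\log(1+T/K))$. Finally, we apply the method to sequential testing and obtain a test of power one that spends a finite total power on an inferior arm.

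## 1 Introduction

In a stochastic multi-armed bandit, an agent repeatedly chooses among $K$ arms and tries to do nearly as well as the arm with the largest mean. Since Lai and Robbins [3], the logarithm of the horizon has been the accepted price of exploration. An arm that looks inferior may only have been unlucky, so it must be re-examined indefinitely, and each re-examination costs a fixed amount of regret.

Quantum access to the rewards changes part of this picture. Wang, You, Li and Childs [4] considered an oracle that can be queried on a superposition of arms. They obtained a quadratic speedup for identifying the best arm and asked whether quantum algorithms can also achieve small regret. Wan, Zhang, Li, Zhang and Sun [5] reduced the worst-case regret from the classical $\sqrt{KT}$ to $O(K\log T)$ by querying one arm per round. The logarithm of Lai and Robbins survives in this bound.

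In this paper we show that superposition removes it. Our starting point is the work of Müller and Rojas [1] on Gaussian bandits under weighted information. There the agent spreads a unit of power over the arms and pays a regret that is linear in the power profile. Their key observation is that an arm kept at vanishing power for many rounds can reveal, almost for free, information that a one-arm-per-round policy must pay for. In their setting, that information is the noise variance. A quantum query is also a power profile, and we show that vanishing power then reveals whether a discarded arm is better than the current one.

### Our contributions

This paper provides:

1. a comparison procedure that detects a better arm with constant probability, while the total power it spends on a fixed worse arm tends to zero as its duration grows;
2. a policy, WQS, with regret $O(\sqrt K\log^2K)$ uniformly over all instances and horizons;
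3. lower bounds showing that WQS is minimax optimal up to the factor $\log^2K$, and that bounded regret is impossible without spreading; and
4. a sequential test of power one with finite cumulative power on an inferior arm.

Section 2 defines the problem and Section 3 states the lower bounds. Section 4 develops WQS, Section 5 treats sequential testing, and Section 6 concludes. The proofs are in the appendices.

### 1.1 Related work

Power profiles were introduced into bandits in [2] and studied under unknown variances in [1]. We take from this work the form of the regret, the comparison between spreading and non-spreading policies, and the idea of learning at vanishing power. Classically, bounded regret is possible with side information, such as the best mean together with a lower bound on the gaps [9].

Best-arm identification with superposed queries was studied in [6, 4]. Coherence of the oracle is essential for such speedups [8]. For the one-arm-per-round model of [5], we recall that a lower bound of order $K\log(T/K)$ was announced in [7]. We claim no novelty for that bound, and include a short proof because our comparison rests on it. Our lower bounds use the hybrid argument [18] and the polynomial method as applied to phase estimation [19].

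Learning about an object while barely touching it goes back to interaction-free measurement [10]. The cumulative power on an oracle is its Las Vegas query complexity [11]. Belovs and Jeffery [12] use a quantum walk on a line to reduce error without a logarithmic overhead in that measure. There, the part of the state that is not being queried waits at no cost. In a bandit it must play some arm and pay for it.

Our comparison procedure is a walk of the kind used in [12], with position-dependent weights that make it cheap on one side of the threshold at all scales. Its analysis uses the telescoping argument behind the effective spectral gap lemma [13]. The outer loop of WQS follows Dürr and Høyer [14]. It also uses amplitude amplification [15, 16] and polynomial transformations of block encodings [17].

## 2 Problem formulation

There are $K\ge2$ arms. Arm $k$ is an unknown unitary $O_k$ on a finite-dimensional *reward register*, whose basis states $|o\rangle$ carry known rewards $r(o)\in[0,1]$. The means and gaps are

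$$\mu_k=\sum_o|\langle o|O_k|0\rangle|^2\,r(o),\qquad \Delta_k=\max_l\mu_l-\mu_k .$$

The agent holds an *arm register*, reward registers and an arbitrary workspace. In each round it performs any operations that do not depend on the instance, including measurements. It then applies the query

$$O=\sum_{k=1}^K|k\rangle\langle k|\otimes O_k$$

or its inverse. For Bernoulli rewards this is the oracle of [4].

Let $p^t_k$ be the probability that measuring the arm register just before query $t$ would give $k$, conditional on the earlier measurement outcomes. The *power profile* $p^t$ sums to one, so the agent can never abstain. As in [1], the regret is

$$R(T)=\sum_{t=1}^T\sum_{k=1}^K\Delta_k\,\mathbb E[p^t_k]. \tag{1}$$

Thus $R(T)/T$ is the expected gap seen by an observer who stops the experiment at a uniformly random round and reads the arm register.

A policy is *non-spreading* if it measures the arm register before every query. It may still keep quantum memory between rounds. For these policies, (1) is the regret of [5]. As in that paper, every query and inverse query is charged, whether or not its reward is measured.

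Throughout, $C$ denotes a universal constant whose value may change between occurrences.

### 2.1 Relation to Gaussian bandits under weighted information

In [1], the information about a mean is proportional to the cumulative power $\sum_tp_k^t$. This is also what the agent pays for, so spreading improves only the constant in front of $\log T$.

For a quantum oracle, the effect of arm $k$ on the agent's state can be of order $\sum_t\sqrt{p_k^t}$, while the cost remains $\Delta_k\sum_tp_k^t$. Playing an arm with power $N^{-3/2}$ for $N$ rounds makes the first sum large and the second small. The difficulty is to make the small amplitudes add up for every better arm and for no clearly worse arm, without knowing the gaps.

## 3 Regret lower bounds

We first record what each class of policies must pay.

**Theorem 1 (Regret lower bounds).** *Let $K\ge2$ and $T\ge1$, and let $R^\star$ be the supremum of $R(T)$ over instances with Bernoulli rewards.*

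*(a) Every policy has $R^\star\ge\frac1{10}\min\{T,\sqrt K\}$.*

*(b) Every non-spreading policy has $R^\star\ge\frac K{128}\log(1+T/K)$.*

Table 1 compares these limits with the upper bounds. Its lower-right entry is our main result.

**Table 1.** Worst-case regret, up to universal constants.

| Policies | Lower bound | Upper bound |
|---|---|---|
| Non-spreading | $K\log(1+T/K)$ | $K\log T$ [5] |
| Spreading | $\min\{T,\sqrt K\}$ | $\min\{T,\sqrt K\log^2K\}$ (Theorem 2) |

## 4 The Weighted Quantum Search (WQS) algorithm

WQS keeps a classical *incumbent* $i$ and searches in superposition for a better *candidate* $k$. All power that is not needed for probing goes to the incumbent.

The oracle is used only through the following two-round operation, named a *call*. It depends on an offset $h\in[0,1/2]$. It involves a control qubit, a register holding $k$, and a work register. The work register consists of a three-valued selector, a reward register and one more qubit.

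1. Apply to the selector a unitary $F$ that maps $|0\rangle$ to the uniform superposition.
2. Write $k$ into the arm register if the control is on and the selector is $0$. Otherwise write $i$. Apply $O$.
3. If the control is on, apply $\begin{pmatrix}v&\sqrt{1-v^2}\\ \sqrt{1-v^2}&-v\end{pmatrix}$ to the extra qubit. Here $v=r(o),\,-r(o),\,h$ for selector values $0,1,2$, respectively.
4. Apply $O^\dagger$, erase the arm register, and apply $F^\dagger$.

With the control off, the call is the identity and plays only arm $i$. With the control on, it plays arms $i$ and $k$, and acts on the work register as a Hermitian unitary $Q$ with

$$\theta:=\langle0|Q|0\rangle=\frac{\mu_k-\mu_i+h}{3}\in\Big[-\frac12,\frac12\Big]. \tag{2}$$

Hence the power on an arm $k\ne i$ is at most the probability that the candidate is $k$ and the call is on.

### 4.1 Probing with vanishing power

The first lemma is the central step.

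**Lemma 1 (Faint probe).** *For every $0<\eta\le1/2$ there is a unitary circuit with at most $C/\eta$ calls and a flag qubit such that:*

*(a) if $\theta\ge\eta$, the flag is raised with probability at least $3/4$;*

*(b) if $\theta<0$, the probability that any given call is on, and the probability that the flag is raised, are at most $C(\eta/|\theta|)^{3/2}$.*

For fixed $\theta<0$, the total power spent on the candidate is therefore $O(\sqrt\eta)$. A longer and more accurate probe is *cheaper*.

To search among many arms, we follow the probe with a sharper test that runs only when the flag is raised.

**Lemma 2 (Filter).** *For $0<\varepsilon\le1/2$ and an integer $m\ge2$, there is a unitary circuit with at most $Cm/\varepsilon$ calls whose acceptance probability is a function $a(x)$ of $x=\mu_k-\mu_i$. It satisfies:*

*(a) $a(x)\le1/4$ for all $x$, and $a(x)\ge1/32$ for $x\ge\varepsilon$;*

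*(b) $a(x)\le2a(x')$ whenever $0\le x\le x'$;*

*(c) if $x=-y\varepsilon$ with $y\ge0$, then $a(x)\le C2^{-m}\min\{y,y^{-3/2}\}$, and each call is on with probability at most $C\min\{1,y^{-3/2}\}$.*

Let $A$ be the circuit that prepares a uniform superposition of candidates and runs the filter. Let $J=\lceil6\sqrt K\rceil$. A *trial* draws $l$ uniformly from $\{0,\dots,J-1\}$, runs $A$ followed by $l$ steps of amplitude amplification, and measures. It returns the candidate if the outcome is accepting. The procedure $\mathrm{Search}(i,\varepsilon)$ performs up to eight independent trials and returns the first arm found, if any.

**Lemma 3 (Search).** *Suppose $2^m\ge K$, and put $a_k=a(\mu_k-\mu_i)$ and $y_k=(\mu_i-\mu_k)/\varepsilon$. Then $\mathrm{Search}(i,\varepsilon)$ lasts at most $Cm\sqrt K/\varepsilon$ rounds, and:*

*(a) if $\Delta_i\ge\varepsilon$, it returns an arm with probability at least $7/8$;*

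*(b) it returns arm $k$ with probability $\lambda a_k$, where $\lambda\le C$ does not depend on $k$;*

*(c) in every round, each arm with $y_k>0$ has power at most $\frac CK\min\{1,y_k^{-3/2}\}$.*

The policy refines its resolution after an unsuccessful search and coarsens it after a successful one.

**Algorithm 1: WQS**

1. Set $m=\lceil3\log_2K\rceil+m_0$, where $m_0$ is a sufficiently large universal integer.
2. Choose any arm $i$ and set $\varepsilon=1/2$.
3. Repeat forever:
   - Run $\mathrm{Search}(i,\varepsilon)$.
   - If it returns an arm $k$, set $i\leftarrow k$ and $\varepsilon\leftarrow\min\{2\varepsilon,1/2\}$.
   - Otherwise, set $\varepsilon\leftarrow\varepsilon/2$.

### 4.2 Near-optimality of WQS

**Theorem 2 (Upper bound).** *On every instance with $K\ge2$ arms, WQS satisfies*

$$\sup_{T\ge1}R(T)\le C\sqrt K\log^2K .$$

Ties and arbitrarily small g
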